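# The Landscape of Deep Linear Networks from Two Moment Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Zhou and Feng's *The Landscape of Deep Learning Algorithms*. The theorem concerns an $l$-layer linear network with $d$ weights and layer norms at most $r$. It states that the empirical risk on $n$ samples approaches the population risk uniformly, at rate $\mathcal O(r^{2l}\sqrt{d\log(nl)/n})$. We express the gap between the two risks through two random matrices that do not involve the weights, and we bound both by Jensen's and Markov's inequalities. The resulting estimate holds for every $n$, has explicit constants, and contains neither the hidden widths nor the factor $\log(nl)$. The same two matrices give the companion results on stability, generalization, gradients and non-degenerate stationary points of linear networks.

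## 1 Introduction

A neural network is trained on a finite sample but judged on the distribution behind that sample. It is therefore natural to ask how closely the landscape seen in training follows the true one. Deep linear networks are the basic test case, since their risk is non-convex although their output is linear in the input.

Formally, let $B=W^{(l)}\cdots W^{(1)}$ be the product of $l\ge2$ weight matrices, and let $w$ collect their entries. Given i.i.d. copies $(x_{(i)},y_{(i)})$ of an input and target pair $(x,y)$, the *population risk* and the *empirical risk* are

$$
J(w)=\tfrac12\,\mathbb E\|Bx-y\|_2^2,\qquad \hat J_n(w)=\frac1{2n}\sum_{i=1}^n\|Bx_{(i)}-y_{(i)}\|_2^2 .
$$

The main theorem of Zhou and Feng [1, Theorem 1] bounds $\hat J_n-J$ uniformly over bounded weights. Their proof covers the weight space by a net, proves a tail bound at each net point, and interpolates with Lipschitz estimates. They repeat this scheme for the gradient and the Hessian, and then match stationary points by differential topology. Altogether, their analysis of linear networks uses fifteen lemmas.

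We use two short lemmas, both proved here. Apart from an additive constant, $\hat J_n-J$ depends on the sample only through the errors in estimating $\mathbb E\,xx^T$ and $\mathbb E\,yx^T$. Once their operator norms are bounded, uniformity in $w$ follows from the Cauchy–Schwarz inequality. Each operator norm is bounded by averaging an exponential over two balls. The proof needs no net, Lipschitz estimate, Bernstein or Hanson–Wright inequality, Orlicz norm or entropy.

## 2 Related Work

The relevant literature falls into three groups. The first compares empirical and population landscapes. Mei *et al.* [3] developed the net and topology argument on which [1] builds, and Li *et al.* [4] treated degenerate population risks. The conference version [2] of [1] adds a sparsity parameter, which we do not consider. Foster *et al.* [5] replaced nets by Rademacher complexities and vector contraction. Their bounds scale with the radius of the data, whereas Theorem 1 below scales with the sub-Gaussian parameter, which can be much smaller.

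The second group studies linear networks. Writing the squared loss through second moments is classical; see Baldi and Hornik [6]. Golikov *et al.* [7] use covariance concentration to compare gradient flows of linear autoencoders. It is also known that symmetries of linear networks produce non-isolated stationary points [8, 9], and that the Hessian at the origin distinguishes depth two from larger depths [10]. Our Theorem 3 combines these last two observations.

The third group concerns sample covariance matrices. The textbook argument uses a net on the sphere and Bernstein's inequality [11, Theorem 4.6.1]. Closest to our proof is Zhivotovskiy [12, Section 2.1], who follows the PAC-Bayesian method of Catoni and Giulini [13] and replaces the net by uniform measures on two balls. We owe the choice of these measures to him. Comparing a convex body with a shrunken copy of itself is also the idea behind Blum and Kalai's analysis of universal portfolios [14].

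We shorten the argument of [12] in two places. One conditional Jensen inequality replaces the entropy duality and the divergence computation. One condition on $\mathbb E\cosh$ replaces the Orlicz norms and moment estimates. This condition handles both of our matrices at every sample size, including sizes below the input dimension, which [1, Theorem 1] permits and [12, Proposition 2] excludes.

## 3 Preliminaries

We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle M,N\rangle=\operatorname{tr}(M^TN)$, and $\mathbb E_n$ for the sample average. Logarithms are natural. Layer $j$ has weight matrix $W^{(j)}\in\mathbb R^{d_j\times d_{j-1}}$, so there are $d=\sum_jd_jd_{j-1}$ weights. They range over

$$
\Omega=\{w:\ \|W^{(j)}\|_F\le r\ \text{ for } j=1,\dots,l\}.
$$

This set contains the domain of [1], which allows a separate radius $r_j\le r$ in each layer. Define

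$$
\Delta=(\mathbb E_n-\mathbb E)\,xx^T,\qquad \Gamma=(\mathbb E_n-\mathbb E)\,yx^T,\qquad \kappa=\tfrac12(\mathbb E_n-\mathbb E)\|y\|_2^2 .
$$

None of these depends on $w$. Expanding the square gives

$$
\hat J_n(w)-J(w)-\kappa=\big\langle \tfrac12B\Delta-\Gamma,\ B\big\rangle. \tag{1}
$$

## 4 Results for Deep Linear Neural Networks

We treat the risk first, then its gradient, and finally its stationary points.

**Assumption 1.** The input satisfies $\mathbb E\,e^{\langle\lambda,x\rangle}\le e^{\tau^2\|\lambda\|_2^2/2}$ for all $\lambda\in\mathbb R^{d_0}$, where $\tau>0$. Moreover $\|x\|_2\le r_x$ and $\|y\|_2\le r_y$ for positive universal constants $r_x,r_y$.

The conditions on $x$ are those of [1]. The proofs in [1] treat $y$ as a fixed vector and absorb its norm into the constants (see the proof of Lemma 7 there), so **$\kappa=0$ in that setting**. We allow $y$ to be random and to depend on $x$ arbitrarily.

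For a failure probability $\varepsilon\in(0,1)$, put

$$
\eta=\sqrt{\frac{2d_0+d_l+\log(2/\varepsilon)}{n}},\qquad \rho=\min\{r_x,\ 4\tau\max(1,\eta)\},\qquad \beta_n=8\tau\eta\,(\rho r^{2l}+r_yr^l).
$$

### 4.1 Uniform Convergence, Stability and Generalization of the Risk

**Theorem 1.** *Under Assumption 1, for every $n\ge1$, with probability at least $1-\varepsilon$,*

$$
\sup_{w\in\Omega}|\hat J_n(w)-J(w)-\kappa|\le\beta_n. \tag{2}
$$

*If in addition*

$$
n\ge\max\left(\frac{l\,r_x^4}{d_l\,d\,\varepsilon^2\tau^4\log l},\ \frac{d\log l}{d_l}\right), \tag{3}
$$

*then, with $c_f=14(8+r_y)$,*

$$
\beta_n\le c_f\,\tau\max\big(\sqrt{d_l}\,\tau r^{2l},\ r^l\big)\sqrt{\frac{d\log(nl)+\log(8/\varepsilon)}{n}}. \tag{4}
$$

With $\kappa=0$, statements (2)–(4) give exactly [1, Theorem 1], with the constant in the sample size condition equal to $1$. The bound (2) says more. It does not involve the hidden widths, and the depth enters only through the powers of $r$.

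**Remark 1.** The offset $\kappa$ vanishes whenever $\|y\|_2$ is constant, for example for fixed, one-hot or $\pm1$ targets. For general targets it cannot be omitted: $\hat J_n(0)-J(0)=\kappa$, while the right side of (4) tends to $0$ with $r$ and (3) does not involve $r$. However, Hoeffding's inequality gives $|\kappa|\le r_y^2\sqrt{\log(2/\varepsilon)/(8n)}$ with probability at least $1-\varepsilon$. So $\kappa$ can be absorbed into the constants whenever $\tau r^l\ge1$.

The proof also works in expectation, where $\kappa$ disappears.

**Corollary 1.** *Under Assumption 1, the output $w^n\in\Omega$ of any algorithm, randomized or not, satisfies*

$$
\big|\mathbb E\big(J(w^n)-\hat J_n(w^n)\big)\big|\le\beta_n.
$$

*Suppose further that $n\ge2$, that $w^n$ minimizes the empirical risk over $\Omega$, and that $w_*^j$ does so with sample $j$ removed. Then*

$$
\Big|\frac1n\sum_{j=1}^n\mathbb E\big(J(w_*^j)-J(w^n)\big)\Big|\le2\beta_n.
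$$

These two quantities are the generalization error and the stability rate of [1, Corollary 1].

### 4.2 Uniform Convergence of the Gradient

**Theorem 2.** *Under Assumption 1, for every $n\ge1$, with probability at least $1-\varepsilon$,*

$$
\sup_{w\in\Omega}\|\nabla\hat J_n(w)-\nabla J(w)\|_2\le\frac{\sqrt l\,\beta_n}{r}\le c_g\,\tau\sqrt l\,\max(r^{2l-1},r^{l-1})\sqrt{\frac{d\log l+\log(2/\varepsilon)}{n}},
$$

*where $c_g=14(r_x+r_y)$.*

This implies [1, Theorem 2]. It removes the sample size condition and the factors $\sqrt{d_0}$ and $\sqrt{\max_jd_jd_{j-1}}$ that appear there. In particular, by the first inequality, wide hidden layers do not worsen the bound.

### 4.3 Uniform Convergence of Stationary Points

**Definition 1.** A stationary point is *$\zeta$-non-degenerate* if all eigenvalues of the Hessian there have absolute value at least $\zeta$. It is *non-degenerate* if this holds for some $\zeta>0$. Its *index* is the number of negative eigenvalues.

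**Theorem 3.** *Let Assumption 1 hold.*

1. *The origin is stationary for both $J$ and $\hat J_n$, and neither risk has a non-degenerate stationary point elsewhere. If the origin is non-degenerate, then $l=2$, $d_0=d_2$, and the index is $d/2$.*
2. *Let $n\ge(16\tau r_y/\zeta)^2\,(2d_0+d_l+\log(2/\varepsilon))$. With probability at least $1-\varepsilon$, every $\zeta$-non-degenerate stationary point of either risk is a $\zeta/2$-non-degenerate stationary point of the other, with the same index.*

Thus the distance between corresponding points, which [1, Theorem 3] estimates, is zero.

**Remark 2.** The condition in [1, Theorem 3] is

$$
n\ge c_h\max\left(\frac{l^2r^2r_x^4}{d_0d^2\varepsilon^2\tau^4\log l},\ \frac{d\log l}{\zeta^2}\right)
$$

for an unspecified constant $c_h$. A fixed target has $\mathbb E\,yx^T=0$, because $\mathbb Ex=0$. Our proof then shows that $J$ has no non-degenerate stationary point, so any $c_h$ works. For random targets, the inequality $\log(2/\varepsilon)\le\varepsilon^{-2}$ shows that this condition implies ours. Here $c_h$ depends on the fixed parameters of the problem, including $\zeta$, but not on $n$ or $\varepsilon$.

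Some such dependence is necessary. Take $l=2$, all widths $1$, $r=\varepsilon$, and random signs $x,y$ with $\mathbb Ex=0$ and $\mathbb E\,yx=\zeta=1/2$. The displayed threshold is then independent of $\varepsilon$. Yet for each fixed even $n$ there is a positive probability that $\mathbb E_nyx=0$, in which case $\hat J_n$ has no non-degenerate stationary point.

## 5 A Remark on Deep Nonlinear Neural Networks

Identity (1) is special to linear networks, and we do not reprove the additional results of [1] on sigmoid networks. The first of them needs a correction. For two layers, fixed widths and $\varepsilon$, and $r\ge1$, Theorem 4 of [1] asserts a uniform deviation of $\mathcal O(\tau r\sqrt{\log(n)/n})$ for $\mathcal N(0,\tau^2)$ inputs once $n\ge18r^2/(d\tau^2\varepsilon^2\log2)$.

Take $W^{(1)}=(a,-a)^T$, $W^{(2)}=(a,-a)$, $y=0$, $r=\sqrt2a$, $\tau=a^{-2}$ and $\varepsilon=1/2$. Let $n=\Theta(a^6)$ be the least permitted sample size. As $a\to\infty$, the asserted bound is $o(n^{-1/2})$. Write $x=\tau g$ with $g$ standard normal, and let $\sigma$ be the sigmoid. The loss equals

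$$
\tfrac12\,\sigma\big(a\tanh(g/(2a))\big)^2 .
$$

It is bounded and converges to the non-constant variable $\tfrac12\sigma(g/2)^2$. By Lindeberg's central limit theorem, $\sqrt n(\hat J_n-J)$ at these weights tends to a normal law with positive variance. Hence the probability that the asserted bound holds tends to $0$. The cause is that the proof in [1] uses a Lipschitz constant in $w$ where Gaussian concentration requires one in $x$.

## 6 Proof Roadmap

Lemma 1 bounds the operator norm of a centered sample average $A$. If $u,v$ are drawn uniformly from unit balls, there is an event of explicit probability on which $u^TAv$ has conditional mean $\|A\|_{\rm op}/4$. The exponential moments of the scalars $u^TAv$ therefore control that of the norm.

Lemma 2 applies this to $\Delta$ and $\Gamma$. Theorem 1 then follows from (1), and Theorem 2 from the derivative of (1). For Theorem 3, rescaling two layers rules out every point except the origin, where the Hessian is explicit.

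## 7 Conclusion

For deep linear networks, comparing the empirical and population landscapes reduces to bounding two operator norms, and an elementary averaging argument bounds both. This proves the main theorem of [1] and its linear companions, with rates that do not depend on the hidden widths.

## Appendix A. Proofs for Deep Linear Neural Networks

Section A.1 states the two lemmas, Section A.2 proves them, and Section A.3 derives the results of Section 4.

### A.1 Technical Lemmas

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. copies of a bounded random $p\times q$ matrix $Z$. Let $\delta\in(0,1)$ and $\eta>0$ satisfy $n\eta^2\ge p+q+\log(1/\delta)$. Suppose that*

$$
\mathbb E\cosh(u^TZv)\le e^{\eta^2/2}\qquad\text{whenever }\|u\|_2,\|v\|_2\le1.
$$

*Then $\|(\mathbb E_n-\mathbb E)Z\|_{\rm op}\le8\eta^2$ with probability at least $1-\delta$, and also in expectation.*

**Lemma 2.** *Under Assumption 1, with $\eta$ and $\rho$ as in Section 4, the bounds*

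$$
\|\Gamma\|_{\rm op}\le8\tau r_y\eta,\qquad\|\Delta\|_{\rm op}\le8\tau\rho\eta
$$

*hold together with probability at least $1-\varepsilon$. Each also holds in expectation.*

### A.2 Proofs of Technical Lemmas

#### A.2.1 Proof of Lemma 1

Let $A=\sum_{i=1}^n(Z_i-\mathbb EZ)$.

**Step 1. Fixed directions.** Fix $u,v$ in the unit balls and put $\xi=u^TZv$. Jensen's inequality and the AM–GM inequality give

$$
\mathbb Ee^{\xi-\mathbb E\xi}\le\mathbb Ee^{\xi}\;\mathbb Ee^{-\xi}\le(\mathbb E\cosh\xi)^2\le e^{\eta^2}.
$$

By independence, $\mathbb Ee^{u^TAv}\le e^{n\eta^2}$.

**Step 2. Random directions.** Fix $A$, and choose unit vectors $u_0,v_0$ with $u_0^TAv_0=\|A\|_{\rm op}$. Draw $u,v$ independently and uniformly from the unit balls of $\mathbb R^p$ and $\mathbb R^q$. With probability $2^{-p-q}$ they land in the balls of radius $1/2$ centered at $u_0/2$ and $v_0/2$. Given this event they are still independent, with means $u_0/2$ and $v_0/2$. So Jensen's inequality gives

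$$
\mathbb E_{u,v}\,e^{u^TAv}\ge2^{-p-q}\,e^{\|A\|_{\rm op}/4}.
$$

Average over the sample, exchange the two expectations, and apply Step 1:

$$
\mathbb Ee^{\|A\|_{\rm op}/4}\le2^{p+q}e^{n\eta^2}\le\delta\,e^{2n\eta^2}.
$$

Markov's inequality gives $\mathbb P(\|A\|_{\rm op}>8n\eta^2)\le\delta$, and Jensen's gives $\mathbb E\|A\|_{\rm op}\le8n\eta^2$. ∎

#### A.2.2 Proof of Lemma 2

Apply Lemma 1 with $\delta=\varepsilon/2$ to

$$
Z=\frac{\eta}{\tau r_y}\,yx^T\qquad\text{and}\qquad Z'=\frac{\eta}{\tau\rho}\,xx^T .
$$

In both cases $p+q\le2d_0+d_l$, so only the hypothesis on $\cosh$ needs checking. Fix $u,v$ in the appropriate unit balls and put $b=v^Tx/\tau$. Then $\mathbb Ee^{tb}\le e^{t^2/2}$ for all real $t$.

**Step 1. The matrix $Z$.** Since $|u^TZv|\le\eta|b|$, we have $\mathbb E\cosh(u^TZv)\le\mathbb E\cosh(\eta b)\le e^{\eta^2/2}$.

**Step 2. The matrix $Z'$.** If $\rho=r_x$, Step 1 applies with $x$ in place of $y$. Otherwise $u^TZ'v=\theta ab/4$, where $a=u^Tx/\tau$ and $\theta=\min(1,\eta)$. The standard linearization by an independent $g\sim\mathcal N(0,1)$ gives

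$$
\mathbb Ee^{b^2/4}=\mathbb Ee^{gb/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2,
$$

and likewise for $a$. Since $\cosh(ab/4)\le e^{(a^2+b^2)/8}\le\frac12(e^{a^2/4}+e^{b^2/4})$, we get $\mathbb E\cosh(ab/4)\le\sqrt2$. As $\theta\le1$, the power series of $\cosh$ shows that $\cosh(\theta t)-1\le\theta^2(\cosh t-1)$. Therefore

$$
\mathbb E\cosh(\theta ab/4)\le1+(\sqrt2-1)\theta^2\le e^{\eta^2/2}.\qquad∎
$$

### A.3 Proofs of Main Theorems

#### A.3.1 Proof of Theorem 1

**Step 1. The uniform bound.** Because $l\ge2$, the Cauchy–Schwarz inequality gives, for matrices of matching sizes,

$$
|\langle M,A_l\cdots A_1\rangle|=|\langle MA_1^T,\ A_l\cdots A_2\rangle|\le\|M\|_{\rm op}\prod_{j=1}^l\|A_j\|_F. \tag{5}
$$

On $\Omega$ we have $\|B\|_{\rm op}\le r^l$. So (1) and (5) yield

$$
\sup_{w\in\Omega}|\hat J_n(w)-J(w)-\kappa|\le r^{2l}\|\Delta\|_{\rm op}+r^l\|\Gamma\|_{\rm op}. \tag{6}
$$

By Lemma 2, the right side is at most $\beta_n$ with probability at least $1-\varepsilon$. This proves (2).

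**Step 2. Comparison with (4).** Since $d\ge d_0+d_l$ and $\log l>2/3$,

$$
n\eta^2\le3d\log l+\log(2/\varepsilon). \tag{7}
$$

As $8\sqrt3<14$, it remains to show that $\rho\le8\sqrt{d_l}\,\tau$. This is clear if $r_x\le\tau$. Otherwise, multiplying the two lower bounds in (3) and taking square roots gives $nd_l\ge1/\varepsilon\ge\log(2/\varepsilon)$. The second bound in (3) says that $nd_l\ge d\log l$. Hence $\eta^2\le4d_l$ by (7), and $\rho\le4\tau\max(1,\eta)\le8\sqrt{d_l}\,\tau$. ∎

#### A.3.2 Proof of Corollary 1

By Lemma 2, the right side of (6) has expectation at most $\beta_n$. Since $\mathbb E\kappa=0$, the first claim follows.

For the second, let $w^*$ minimize $J$ over $\Omega$. Then

$$
J(w^*)\le\mathbb EJ(w^n)\le\mathbb E\hat J_n(w^n)+\beta_n\le\mathbb E\hat J_n(w^*)+\beta_n=J(w^*)+\beta_n.
$$

In the same way, $J(w^*)\le\mathbb EJ(w_*^j)\le J(w^*)+\beta_{n-1}$. Passing from $n$ to $n-1$ multiplies each of $\eta$ and $\rho$ by at most $\sqrt2$, so $\beta_{n-1}\le2\beta_n$. Both expectations therefore lie in $[J(w^*),\,J(w^*)+2\beta_n]$. ∎

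#### A.3.3 Proof of Theorem 2

The matrix $\Delta$ is symmetric. So the derivative of (1) in a direction $(H_1,\dots,H_l)$ with $\sum_j\|H_j\|_F^2=1$ is

$$
\sum_{j=1}^l\big\langle B\Delta-\Gamma,\ W^{(l)}\cdots W^{(j+1)}H_jW^{(j-1)}\cdots W^{(1)}\big\rangle .
$$

By (5) and $\sum_j\|H_j\|_F\le\sqrt l$, its absolute value on $\Omega$ is at most

$$
\sqrt l\,r^{l-1}\big(r^l\|\Delta\|_{\rm op}+\|\Gamma\|_{\rm op}\big).
$$

On the event of Lemma 2, this is at most $\sqrt l\,\beta_n/r$. The second inequality of the theorem follows from $\rho\le r_x$ and (7). ∎

#### A.3.4 Proof of Theorem 3

Let $F$ be $J$ or $\hat J_n$, and let $C$ be $\mathbb E\,yx^T$ or $\mathbb E_nyx^T$ accordingly.

**Step 1. Points other than the origin.** Let $w$ be stationary with $W^{(j)}\ne0$. Multiply layer $j$ by $t>0$ and any other layer by $1/t$. This invertible linear map preserves $F$, so it sends $w$ to a stationary point, which differs from $w$ when $t\neq1$. Letting $t\to1$ shows that $w$ is not an isolated stationary point. By the inverse function theorem, $\nabla^2F(w)$ is singular.

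**Step 2. The origin.** We have

$$
F(w)=F(0)-\langle C,B\rangle+\mathcal O(\|w\|_2^{2l}),
$$

and $B$ is homogeneous of degree $l$ in $w$. Hence the origin is stationary, and its Hessian vanishes if $l\ge3$.

For $l=2$, write $\langle C,B\rangle=\sum_{k=1}^{d_1}a_k^TCb_k$, where $a_k$ are the columns of $W^{(2)}$ and $b_k^T$ are the rows of $W^{(1)}$. The Hessian is then the direct sum of $d_1$ copies of

$$
-\begin{pmatrix}0&C\\C^T&0\end{pmatrix}.
$$

The eigenvalues of this block are plus and minus the singular values of $C$, together with $|d_0-d_2|$ zeros. So the origin is $\zeta$-non-degenerate exactly when $d_0=d_2$ and $\|Cv\|_2\ge\zeta$ for all unit vectors $v$. In that case half of the eigenvalues are negative. This proves part 1.

**Step 3. Comparing the two risks.** The two choices of $C$ differ by $\Gamma$. By Lemma 2 and the condition on $n$, we have $\|\Gamma\|_{\rm op}\le8\tau r_y\eta\le\zeta/2$ with probability at least $1-\varepsilon$. On this event, if one choice satisfies $\|Cv\|_2\ge\zeta$ for all unit $v$, then the other satisfies $\|Cv\|_2\ge\zeta/2$. Steps 1 and 2 now give part 2. ∎
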